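# Smoothing parameter selection by GCV and REML: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reiss and Ogden (2009) stated three theorems that apply simultaneously to generalized cross-validation and restricted maximum likelihood. Their setting is a full-rank linear model with a positive definite penalty and orthogonal penalized and unpenalized parts. Their first theorem confines all local optima to an interval determined by *F*-statistics. We show that it is false as stated. When the unpenalized fit has residual degrees of freedom, its bounds hold for all responses with a nonzero residual if and only if the smallest positive eigenvalue of a certain matrix is at least its average eigenvalue. The proof rests on one scalar identity. The same identity gives, in a few lines each and with no added hypotheses, their theorems on infinite smoothing and on agreement of the two criteria. We also obtain modified bounds that need no eigenvalue condition.

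*Keywords:* *F*-statistic; Generalized cross-validation; Linear mixed model; Local optimum; Restricted maximum likelihood; Roughness penalty

## 1 Introduction

The parameter $\lambda$ multiplying a roughness penalty is usually selected by generalized cross-validation (GCV; Craven and Wahba, 1979) or by restricted maximum likelihood (REML; see Wahba, 1985). Either criterion may have several local optima, so it is useful to know in advance where these can lie. Lavine *et al.* (2015) enclose the local maxima of a two-variance restricted likelihood in a box, and Li and Cao (2022) construct search intervals from the degrees of freedom of the smoother.

Reiss and Ogden (2009), hereafter RO, proposed explicit bounds common to the two criteria. These form the main part of their Theorem 1. Their Theorem 2 concerns optima at $\lambda=\infty$ and unifies results of Cox *et al.* (1988) and Crainiceanu and Ruppert (2004). Their Theorem 3 describes a case in which the criteria agree. (All references are to their manuscript of September 9, 2008.) Their argument, the only one we know for these joint statements, uses matrix differentiation, crossings of three auxiliary functions, an asymptotic expansion, and a lemma on weighted averages stated without proof.

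Theorem 1 of RO cannot be proved in its stated generality, because both it and the lemma are false. We prove its bounds for exactly the designs on which they are true, and we prove the other two theorems in full. The method is to write the derivative of either criterion as a weighted sum of terms whose signs are evident. The three theorems then follow from the signs and limits of the weights. Only elementary linear algebra, one-variable calculus and the Cauchy–Schwarz inequality are needed.

Section 2 gives the model and Section 3 the criteria. The identity is derived in Section 4, and the theorems are stated in Sections 5 and 6. Section 7 contains counterexamples and Section 8 a brief discussion. The proofs are completed in the appendices.

## 2 The model and its assumptions

Consider the model $y=X\beta+Zb+\varepsilon$, fitted by minimizing

$$\|y-X\beta-Zb\|^2+\lambda b^TWb, \tag{1}$$

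where $W$ is symmetric and nonnegative definite. The assumptions are those of RO:

1. $X$ is $n\times p$ and $Z$ is $n\times q$, both of full column rank, with $q\ge1$ and $p+q\le n$.
2. $W$ is nonsingular.
3. $X^TZ=0$.
4. $y$ lies outside the column space of $X$.

We call $(X,Z,W)$ the *design*. Put $m=n-p$ and $r=m-q$. The matrix $K=ZW^{-1}Z^T$ is nonnegative definite of rank $q$, and $KX=0$. The orthogonal complement of the column space of $X$ therefore has an orthonormal basis $u_1,\dots,u_m$ of eigenvectors of $K$, with eigenvalues

$$\gamma_1\ge\dots\ge\gamma_q>0,\qquad \gamma_i=0\quad(q<i\le m).$$

Sums without limits run over $i=1,\dots,m$. Define

$$\bar\gamma=\frac1m\sum\gamma_i,\qquad z_i=(u_i^Ty)^2,\qquad T=\sum z_i,\qquad S=\sum_{i>q}z_i .$$

The average $\bar\gamma$ includes the $r$ zero eigenvalues. Assumption 4 says that $T>0$, and $S$ is the residual sum of squares of the unpenalized fit. If $S>0$, then $r\ge1$, and we set

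$$s^2=S/r,\qquad F_i=z_i/s^2\quad(1\le i\le q).$$

## 3 The REML and GCV criteria

Let $V_\lambda=I+K/\lambda$. REML maximizes the restricted log likelihood $l_R$, where

$$-2l_R=\log|\sigma^2V_\lambda|+\sigma^{-2}(y-X\beta)^TV_\lambda^{-1}(y-X\beta)+\log|\sigma^{-2}X^TV_\lambda^{-1}X|. \tag{2}$$

GCV minimizes $n\|(I-H_\lambda)y\|^2/[\operatorname{tr}(I-H_\lambda)]^2$, where $H_\lambda$ is the hat matrix of (1).

Write

$$d_i=\frac{\lambda}{\lambda+\gamma_i},\qquad t_k=\sum d_i^k,\qquad Q_k=\sum z_id_i^k .$$

Then REML and GCV amount, respectively, to minimizing

$$L_1(\lambda)=\log Q_1-\frac1m\sum\log d_i,\qquad L_2(\lambda)=\frac12\log Q_2-\log t_1 . \tag{3}$$

This diagonal form is classical (Demmler and Reinsch, 1975; Wahba, 1985), and Appendix A verifies it. Petit *et al.* (2021), following Fasshauer and co-authors, place likelihood and GCV criteria of this form in a single family.

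Since $e^{mL_1}$ and $e^{2L_2}$ are rational in $\lambda$, each $L_k$ extends continuously to $[0,\infty]$, and it can be infinite only at $0$. A *local optimum* is a local minimizer on $[0,\infty]$. A criterion *chooses* its global minimizers.

## 4 An identity for both derivatives

Fix $k\in\{1,2\}$ and $0<\lambda<\infty$. Let $\mu_k=t_k/t_{k-1}$, a weighted mean of the $d_i$. Because $\lambda d_i'=d_i-d_i^2$, differentiating (3) gives

$$\lambda L_k'=\Big(1-\frac{Q_{k+1}}{Q_k}\Big)-(1-\mu_k)=\mu_k-\frac{Q_{k+1}}{Q_k}.$$

This is equivalent to the common form of the derivatives discovered by RO. We rewrite it as

$$\lambda Q_kL_k'=\sum w_iz_id_i,\qquad w_i=d_i^{k-1}(\mu_k-d_i). \tag{4}$$

The weights $w_i$ sum to $\mu_kt_{k-1}-t_k=0$. So if $S>0$ we may replace $z_id_i$ by $z_id_i-s^2$ in (4). The terms with $i>q$ then cancel, since they have $d_i=1$ and a common weight, and their $z_i$ average to $s^2$. What remains is

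$$\boxed{\;\lambda Q_kL_k'=s^2\sum_{i=1}^q w_i\,(F_id_i-1).\;} \tag{5}$$

For $F\ge0$, the quantity $Fd_i-1$ has the sign of $\lambda-\ell_i(F)$, where

$$\ell_i(F)=\begin{cases}\gamma_i/(F-1),&F>1,\\ \infty,&F\le1.\end{cases}$$

We need two facts about the weights. The first is

$$w_i>0\ \text{ for all }\lambda,\quad\text{if } r\ge1\text{ and }\gamma_i\ge\bar\gamma. \tag{6}$$

Indeed, two applications of the Cauchy–Schwarz inequality give

$$\mu_2\ \ge\ \mu_1\ >\ \frac{m}{\sum d_i^{-1}}\ =\ \frac{\lambda}{\lambda+\bar\gamma}.$$

The second inequality is strict because $d_1<1=d_m$, and the right side is at least $d_i$ when $\gamma_i\ge\bar\gamma$.

The second fact, valid for every design, is

$$\lambda w_i\to\gamma_i-\bar\gamma\quad\text{as }\lambda\to\infty. \tag{7}$$

This holds because $d_i\to1$ and $\lambda(1-d_i)\to\gamma_i$, so that $\lambda(1-\mu_k)=\sum d_i^{k-1}\lambda(1-d_i)/t_{k-1}\to\bar\gamma$.

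## 5 Where can the local optima lie?

In view of (6), the relevant condition on the design is

$$\gamma_q\ge\bar\gamma,\qquad\text{that is,}\qquad \gamma_1+\dots+\gamma_q\le(n-p)\gamma_q . \tag{8}$$

**Theorem 1** *Let Assumptions 1–4 hold. The following statements apply to both criteria.*

*(i) If $S=0$ and $r\ge1$, the criterion chooses $\lambda=0$.*

*(ii) If $S>0$, then $0$ is not a local optimum, so the criterion chooses $\lambda\in(0,\infty]$. If (8) also holds, then:*

- *(a) when $F_i\le1$ for every $i$, the only local optimum is $\infty$;*
- *(b) when $F_i>1$ for some $i$, every local optimum is at least $\min_{i:F_i>1}\gamma_i/(F_i-1)$;*
- *(c) when $F_i>1$ for every $i$, every local optimum belongs to*

$$\Big[\min_{i\le q}\frac{\gamma_i}{F_i-1},\ \max_{i\le q}\frac{\gamma_i}{F_i-1}\Big].$$

*(iii) Fix any design with $r\ge1$ that violates (8). Then each of (a), (b), the lower bound in (c) and the upper bound in (c) fails for some $y$ with $S>0$.*

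RO state (i) without the condition $r\ge1$, and (ii) without (8). Section 7 shows that the first condition cannot be dropped, and part (iii) shows that the second cannot be weakened for any design.

The next two theorems are those of RO, with unchanged hypotheses and conclusions. In particular, (8) is not assumed.

**Theorem 2** *Let Assumptions 1–4 hold. If*

$$\frac{\sum\gamma_iz_i}{\sum\gamma_i}<\frac Tm, \tag{9}$$

*then $L_1$ and $L_2$ are strictly decreasing for all large $\lambda$, so $\infty$ is a local optimum of both. If the reverse strict inequality holds, then $\infty$ is a local optimum of neither, and both criteria choose a finite $\lambda$.*

**Theorem 3** *Let Assumptions 1–4 hold, with $S>0$ and $\gamma_1=\dots=\gamma_q=\gamma$. Put $\bar F=(F_1+\dots+F_q)/q$. Each criterion has exactly one local optimum. It is $\gamma/(\bar F-1)$ if $\bar F>1$, and $\infty$ otherwise.*

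## 6 Bounds without the eigenvalue condition

When (8) fails, bounds of the same shape remain available if the *F*-statistics are modified. For $i\le q$, let

$$F_i^+=\frac{(m-1)z_i}{S},\qquad F_i^-=\frac{(m-1)z_i}{T-z_i}.$$

The first is $F_i$ with $n-p-q$ replaced by $n-p-1$. The second is the *F*-statistic for adding $u_i$ to the model containing only $X$. Both equal $F_i$ when $q=1$.

**Theorem 4** *Let Assumptions 1–4 hold, with $S>0$. Every local optimum of either criterion belongs to*

$$\Big[\min_{i\le q}\ell_i(F_i^+),\ \max_{i\le q}\ell_i(F_i^-)\Big].$$

Thus statements (a) and (b) hold for every design once $F_i$ is replaced by $F_i^+$.

For given $m>q$, the factor $m-1$ in $F_i^+$ cannot be replaced by any $c\in(0,m-1)$. To see this, take $z_1=S/c$ and $z_i=0$ for $2\le i\le q$. The modified lower bound would be $\infty$. But $z_1>T/m$, so (9) is strictly reversed when $\gamma_1$ is large enough relative to the other eigenvalues, and both criteria then choose a finite $\lambda$.

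## 7 Illustrations with small designs

### 7.1 Failure of the original bounds

Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$, and take

$$X=e_4,\qquad Z=(e_1\ e_2),\qquad W=\operatorname{diag}(1/7,\,1).$$

Assumptions 1–3 hold, with $m=3$, $r=1$ and $(\gamma_1,\gamma_2,\gamma_3)=(7,1,0)$.

For $y=(1,0,1,0)^T$ we have $S=1$ and $(F_1,F_2)=(1,0)$, so statement (a) would make $\infty$ the only optimum. At $\lambda=14$, however, $(d_1,d_2,d_3)=(2/3,14/15,1)$, and

$$e^{3L_1(14)}=\frac{625}{84}<8=e^{3L_1(\infty)},\qquad e^{2L_2(14)}=\frac{25}{117}<\frac29=e^{2L_2(\infty)}.$$

Both criteria strictly prefer $14$ to $\infty$. Hence (a) fails even for global optima.

For $y=(2,3,1,0)^T$ we have $(F_1,F_2)=(4,9)$, so (c) would confine all local optima to $[1/8,7/3]$. But (9) reads $37/8<14/3$, which is true. Hence $\infty$ is a local optimum of both criteria.

### 7.2 A saturated model

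Delete the third observation from this design and take $y=(0,1,0)^T$. Now $r=0$ and $S=0$, and Assumptions 1–4 still hold. Since $d_1<\mu_k<d_2$, the right side of (4) is $w_2d_2<0$. Both criteria therefore choose $\infty$ rather than $0$.

### 7.3 The lemma on weighted averages

Lemma 1(i) of RO asserts that if the last of several numbers, not all equal, is a largest one, then increasing the weights of all the others lowers the weighted average. For the numbers $(0,1,1)$, changing the weights from $(1,1,1)$ to $(2,5,1)$ raises the average from $2/3$ to $3/4$. The lemma is correct for two numbers, which is the only case RO need for their Theorem 3.

## 8 Discussion

Identity (5) shows why the bounds of RO are natural and why they can fail. A component with positive weight draws $\lambda$ toward its own value $\ell_i(F_i)$. If all $q$ weights are positive, every optimum lies between the extremes of these values. A component with $\gamma_i<\bar\gamma$ has negative weight for large $\lambda$, and there it pushes in the opposite direction.

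Condition (8) can be checked before the response is observed. It holds whenever $\gamma_1/\gamma_q\le(n-p)/q$. It therefore holds for all large $n$ if $p$, $q$ and $W$ are fixed and $Z^TZ/n$ has a positive definite limit. It is a real restriction when the eigenvalues decay rapidly, as they commonly do for rich spline bases. A search confined to the original interval may then miss an optimum. Theorem 4 still applies, although its upper bound is finite only when every $F_i^-$ exceeds $1$.

## Appendix A: Diagonal form of the criteria

We have $V_\lambda X=X$ and $V_\lambda u_i=u_i/d_i$. Hence $|V_\lambda|=\prod d_i^{-1}$ and $X^TV_\lambda^{-1}X=X^TX$, and the minimum over $\beta$ of $(y-X\beta)^TV_\lambda^{-1}(y-X\beta)$ is $Q_1$. Up to a constant, (2) becomes

$$m\log\sigma^2-\sum\log d_i+Q_1/\sigma^2 .$$

This is smallest at $\sigma^2=Q_1/m$, where it equals $mL_1$ plus a constant.

For GCV, let $e=(I-H_\lambda)y$. The normal equations of (1) are $X^Te=0$ and $Z^Te=\lambda W\hat b$. The second gives $Z\hat b=Ke/\lambda$, so $y=X\hat\beta+V_\lambda e$ and $u_i^Te=d_iu_i^Ty$. Together with the first, this shows that $I-H_\lambda=\sum d_iu_iu_i^T$. The GCV criterion is thus $nQ_2/t_1^2=n\exp(2L_2)$.

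## Appendix B: Proofs of Theorems 1–4

### Proof of Theorem 1

(i) Since $S=0<T$, as $\lambda\to0$ we have $Q_k\asymp\lambda^k$, $\prod d_i\asymp\lambda^q$ and $t_1\to r\ge1$. Hence $L_1=(r/m)\log\lambda+O(1)$ and $L_2=\log\lambda+O(1)$. Both tend to $-\infty$, and both are finite on $(0,\infty]$.

(ii) As $\lambda\to0$ we have $d_i\to0$ for $i\le q$, while $\mu_k\ge r/m$. So for small $\lambda$ every term of (5) is negative, and $0$ is not a local optimum.

Under (8), all weights in (5) are positive by (6). Thus $L_k'<0$ for $\lambda<\min_i\ell_i(F_i)$, and $L_k'>0$ for $\lambda>\max_i\ell_i(F_i)$. Every local optimum lies between these two values, which proves (a), (b) and (c).

(iii) Here $\gamma_q<\bar\gamma$, so $q\ge2$. By (7) there is a $\lambda_0\in(0,\infty)$ at which $w_q<0$ for both values of $k$. Any nonnegative values $F_1,\dots,F_q$ arise from some $y$ with $S>0$.

For (a), take $F_q=0$ and $F_i=1$ for $i<q$. By (5) and (7), $\lambda^2Q_kL_k'\to s^2(\bar\gamma-\gamma_q)>0$ as $\lambda\to\infty$. So $\infty$ is not a local optimum.

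For (b) and (c), take $F_i=1+\gamma_i/\lambda_0$ for $i<q$ and $F_q=1+\gamma_q/\lambda_1$, with $0<\lambda_1<\infty$. The asserted interval in (c) has endpoints $\lambda_0$ and $\lambda_1$. At $\lambda_0$ only the last term of (5) remains, so $L_k'(\lambda_0)$ has the sign of $\lambda_1-\lambda_0$.

- If $\lambda_1>\lambda_0$, a minimizer of $L_k$ over $[0,\lambda_0]$ is a local optimum smaller than $\lambda_0$. This violates (b) and the lower bound in (c).
- If $\lambda_1<\lambda_0$, a minimizer over $[\lambda_0,\infty]$ is a local optimum larger than $\lambda_0$. This violates the upper bound in (c). □

### Proof of Theorem 2

By (4) and (7), as $\lambda\to\infty$,

$$\lambda^2Q_kL_k'\to\sum(\gamma_i-\bar\gamma)z_i=\sum\gamma_iz_i-\frac Tm\sum\gamma_i .$$

The limit is negative under (9) and positive under the reverse inequality. In either case $L_k'$ has the sign of the limit for all large $\lambda$. □

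### Proof of Theorem 3

The weights in (5) are equal, and they are positive by (6), since $\gamma>q\gamma/m=\bar\gamma$. Hence $L_k'$ has the sign of $\bar Fd_1-1$, which is the sign of $\lambda-\ell_1(\bar F)$. □

### Proof of Theorem 4

Put $a_i=z_id_i$ and $h=Q_k/t_{k-1}$. Since $d_i=1$ for $i>q$,

$$\sum_{i=1}^qd_i^{k-1}(1-d_i)(a_i-h)=Q_k-Q_{k+1}-h(t_{k-1}-t_k)=\lambda Q_kL_k'. \tag{10}$$

Also, for each $j\le q$,

$$t_{k-1}(a_j-h)=ra_j-S+\sum_{i\le q,\ i\ne j}d_i^{k-1}(a_j-a_i). \tag{11}$$

Suppose that $\lambda<\min_i\ell_i(F_i^+)$. Each summand in (11) is at most $a_j$, so for every $j\le q$ the right side is at most

$$(m-1)a_j-S=S(F_j^+d_j-1)<0.$$

By (10), $L_k'<0$.

Suppose instead that $\lambda>\max_i\ell_i(F_i^-)$, and let $a_j$ be the smallest of $a_1,\dots,a_q$. Then $d_i^{k-1}(a_j-a_i)\ge a_j-a_i\ge a_j-z_i$, so the right side of (11) is at least

$$(m-1)a_j-(T-z_j)=(T-z_j)(F_j^-d_j-1)>0.$$

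Thus $a_i\ge a_j>h$ for all $i\le q$, and (10) gives $L_k'>0$. □
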